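# Safe Navigation with Inertia using Analytic Density Functions and Commuting Gains

Claude

*Autonomous unpublished manuscript*

**Abstract—** A density function $\rho$ certifies the feedback $\dot q=\nabla\rho$ through the inequality $\nabla\cdot(\rho\nabla\rho)\ge0$. On a fully actuated robot, the same gradient acts as a force through gain matrices $K_p,K_v$, and the certificate no longer applies to the closed loop. We ask for which gains almost everywhere navigation survives, among initial states with too little energy to reach the unsafe set. For densities that are real analytic near their critical points, it survives whenever the gains commute, even if these points are degenerate and non-isolated. This part uses the recently announced non-oscillation theorem for analytic gradients. Conversely, in dimension at least four, for every non-commuting pair with $K_pK_v+K_vK_p\succ0$, we construct an algebraic density that satisfies the inequality and traps an open set of states. In these dimensions, analyticity cannot be weakened to $\mathcal C^\infty$ smoothness, even for scalar gains.

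## I. INTRODUCTION

Feedback laws for safe navigation are usually designed for a velocity-controlled point and then run on a machine with inertia. A guarantee for the first model is useful only if it carries over to the second. For navigation functions [2], it does. These are Morse functions, and Koditschek [3] showed that using them as potentials, together with strict dissipation, brings almost every (a.e.) state of sufficiently low energy to the target.

Density functions offer a different guarantee. Rantzer's criterion [4] deduces a.e. convergence from a divergence inequality, without classifying the undesired equilibria. It was applied to navigation functions in [5]. Zheng, Narayanan, and Vaidya [1] take the controller to be the gradient of the density itself, so that the certificate reads $\nabla\cdot(\rho\nabla\rho)\ge0$. Appealing to [3], they then give a robot the dynamics $\ddot q=K_p\nabla\rho-K_v\dot q$, with positive definite gain matrices.

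Neither theory covers this step. The certificate does not make $\rho$ a Morse function. A damped robot contracts state-space volume, and even its overdamped limit $\dot q=K_v^{-1}K_p\nabla\rho$ need not satisfy the divergence inequality.

Related questions arise in optimization. Gradient and heavy-ball methods almost never converge to strict saddles, where the Hessian has an unstable direction [6], [7]. For first-order gradient flows, [8] treats non-strict saddles whose leading Taylor term has isolated critical points on the unit sphere and satisfies an index condition. The certificate implies neither hypothesis.

The main contribution of this paper is to determine which gains preserve the guarantee. For densities analytic near their critical points, dissipative gains, and dimension $n\ge4$, they are exactly those with $K_pK_v=K_vK_p$. Sufficiency holds in every dimension and extends to analytic, configuration-dependent inertia and symmetric damping. Its proof converts the robot into a Riemannian gradient system by a transformation of Brayton–Moser type [9]. It then uses the non-oscillation theorem of the December 2026 preprints [10], [11], which we quote without having checked its proof. Our counterexamples do not depend on that theorem. They borrow the idea of alternating-gradient focusing from accelerator physics [12].

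Section II states the problem, and Section III constructs the density that defeats non-commuting gains. Section IV gives the main results, Section V applies them, and Section VI concludes. Proofs are in the Appendix.

## II. NOTATIONS AND PROBLEM STATEMENT

**Notations:** The safe set $\mathbf X_s\subset\mathbb R^n$ is bounded and open and contains the target $0$. Its complement is unsafe, and $\mathbf X_1:=\mathbf X_s\setminus\{0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\partial w$ for the Jacobian of $w$, and $H:=\nabla^2\rho$. Dimension means Hausdorff dimension. The positive constants $c,C$ may change from line to line.

**Assumption 1.** The density $\rho\in\mathcal C^\infty(\mathbf X_1)$ is positive, is not constant on any nonempty open set, and tends to $\infty$ at $0$. Moreover, $\rho_u:=\limsup_{q\to\partial\mathbf X_s}\rho(q)$ is finite, and
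$$\nabla\cdot(\rho\nabla\rho)\ge0\quad\text{on }\mathbf X_1.\tag{1}$$

**Assumption 2.** The density is real analytic near each of its critical points.

We consider closed loops of the form
$$M(q)\ddot q+\mathsf C(q,\dot q)\dot q+B(q)\dot q=\nabla\rho(q).\tag{2}$$
Here $M=M^\top\succ0$ and $B+B^\top\succ0$, both matrices are analytic near $\overline{\mathbf X_s}$, and $\mathsf C\dot q$ is the Coriolis force of $M$. With the target as reference, the inverse dynamics controller of [1] gives
$$\ddot q=K_p\nabla\rho(q)-K_v\dot q,\tag{3}$$
where $K_p,K_v$ are symmetric positive definite. This is (2) with $M=K_p^{-1}$ and $B=K_p^{-1}K_v$. The condition $B+B^\top\succ0$ becomes $K_pK_v+K_vK_p\succ0$, and we call such gains *dissipative*. The matrix $B$ is symmetric exactly when the gains commute, and commuting gains are dissipative.

The energy $E=\frac12\dot q^\top M\dot q-\rho$ satisfies $\dot E=-\dot q^\top B\dot q$. The admissible states are
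$$\mathcal S:=\{(q,\dot q):q\in\mathbf X_1,\ E<-\rho_u\}.$$
A trajectory *reaches the target* if $q(t)\to0$ at the end of its maximal interval of existence. It then enters every neighborhood of the target in finite time.

**Problem 1.** (Almost everywhere navigation with inertia) Find the dissipative gains such that, for every safe set and density satisfying Assumptions 1 and 2, system (3) reaches the target from a.e. state in $\mathcal S$ while avoiding the unsafe set.

## III. CONSTRUCTION OF A TRAPPING DENSITY

Let $n\ge4$, and let the gains be dissipative and non-commuting. Put $J:=B^{-1}=K_v^{-1}K_p$, so that $J+J^\top\succ0$. The matrix $J$ is nonsymmetric and has real spectrum. Hence $J+J^\top$ is not a multiple of $I$.

We start with the coordinates. Choose a subspace $\Pi$ of codimension two such that the bilinear form $B$ is nonsymmetric on $\Pi$, and the form $J+J^\top$ is not a multiple of the Euclidean form on $\Pi^\perp$. Since $n-2\ge2$, each requirement fails only on a proper algebraic subset of the Grassmannian, so $\Pi$ exists. The plane $(B\Pi)^\perp$ is complementary to $\Pi$ because $B+B^\top\succ0$.

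Fix a unit vector $p$ and write $q-p=T_1x+T_2y$, where the columns of $T_1$ and $T_2$ are bases of $\Pi$ and $(B\Pi)^\perp$. Choose $T_2$ so that $y=O^\top(q-p)$, where the columns of $O$ are an orthonormal basis of $\Pi^\perp$. Since $T_2^\top BT_1=0$, an equation $\dot q=J\nabla f$ becomes
$$\dot x=J_1\nabla_xf+J_{12}\nabla_yf,\qquad\dot y=J_2\nabla_yf,\tag{4}$$
with $J_1=(T_1^\top BT_1)^{-1}$ and $J_2=O^\top JO$. Choose $T_1$ so that $J_1=I-\Omega$, where $\Omega$ is skew-symmetric and block diagonal, and its first block generates rotation of the $(x_1,x_2)$ plane at a rate $\omega>0$. Let $\vartheta$ be the polar angle in that plane.

Next, we build a quartic polynomial. Laplacians are taken in $q$. Choose $\Lambda>1$ with $\Delta(|x|^4/4)\le(\Lambda-1)|x|^2$. Since $I$ and $J_2+J_2^\top$ are linearly independent, there is a symmetric $2\times2$ matrix $A_0$ with
$$\operatorname{tr}A_0=\Lambda,\qquad\operatorname{tr}(J_2A_0)=-4.\tag{5}$$
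Define
$$R(\vartheta)=\begin{pmatrix}\cos2\vartheta&\sin2\vartheta\\\sin2\vartheta&-\cos2\vartheta\end{pmatrix},$$
$$f=-\tfrac14|x|^4+\tfrac12y^\top\big[|x|^2A_0+s(x_1^2+x_2^2)R(\vartheta)\big]y+\kappa|y|^4,\tag{6}$$
where $s$ is supplied by Lemma 4. The quadratic form $\Delta f$ is at least $|x|^2$ on $\{y=0\}$, and $\Delta|y|^4=16|y|^2$. We can therefore fix $\kappa$ so large that $\Delta f$ is positive definite.

Finally, we place $f$ in a navigation problem. The Kelvin transform $\mathcal Kg(q)=|q|^{2-n}g(q/|q|^2)$ is an involution and satisfies
$$\Delta\mathcal Kg(q)=|q|^{-n-2}(\Delta g)(q/|q|^2).$$
Let $P_4$ be the Taylor polynomial of degree four of $\mathcal K(1+f)$ at $p$. Then $\Delta P_4$ is the Taylor polynomial of degree two of $\Delta\mathcal K(1+f)$, which is a positive definite quadratic form in $q-p$. Set
$$\rho=\mathcal K\big(P_4+|q-p|^6\big)-\tfrac12,\qquad\mathbf X_s=\{\rho>0\}\cup\{0\}.\tag{7}$$

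**Remark 1.** This density satisfies Assumptions 1 and 2.

- It is algebraic, is analytic off $0$, and has $\Delta\rho>0$ except at $p$. Hence (1) is strict except at $p$.
- It tends to $\infty$ at $0$ and to $-\frac12$ at infinity. Thus $\mathbf X_s$ is bounded and $\rho_u=0$. By the maximum principle, $\mathbf X_s$ is connected.
- Near $p$, we have $\rho=\frac12+f+O(|q-p|^5)$.

## IV. ALMOST EVERYWHERE NAVIGATION WITH INERTIA

The first theorem relies on the non-oscillation theorem, stated as (Q1) in the Appendix. The other two do not.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $B(q)$ be symmetric. Every trajectory of (2) starting in $\mathcal S$ stays at a positive distance from the unsafe set. The states in $\mathcal S$ that fail to reach the target form a set of dimension at most $2n-1$, and hence of Lebesgue measure zero.

**Theorem 2.** Let $n\ge4$, let $K_p,K_v$ be dissipative and non-commuting, and let $\rho$ be given by (7). Under (3), a nonempty open subset of $\mathcal S$ converges to $(p,0)$. This subset contains states at rest. The same density has this property when $K_v$ is multiplied by any positive number.

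Thus, for $n\ge4$, the solutions of Problem 1 are exactly the commuting pairs.

**Theorem 3.** Let $n\ge4$. There are a safe set and a $\mathcal C^\infty$ density satisfying Assumption 1, with (1) strict outside one circle, that have the following property. For $K_p=I$, $K_v=\gamma I$, and every $\gamma>2$, a nonempty open subset of $\mathcal S$ fails to reach the target.

### A. Characteristics of the Traps

Inequality (1) forces an unstable direction wherever the Hessian dominates the gradient. This direction can change along a trajectory, and a suitable succession of saddles contracts every displacement. In Theorem 2, non-commuting gains make the robot spiral toward $p$, so that it passes through such a succession forever. In Theorem 3, the spiral is built into a non-analytic density. Under the hypotheses of Theorem 1, the unstable directions eventually settle, and neighboring trajectories separate.

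### B. Comparison to Existing Criteria

For Morse densities, [3] needs no symmetry of the damping, so the commutation condition concerns degenerate critical points only. Theorem 1 allows the Hessian to vanish, unlike [3], [6], [7]. Unlike [8], it includes inertia and needs no isolated critical directions.

It also covers cases where volume contracts at the rate of the Hessian. For example, $\rho=1+q_1^3-3q_1q_2^2$ is harmonic, but $B=\operatorname{diag}(1,2)$ gives $\nabla\cdot(B^{-1}\nabla\rho)=3q_1$. This is negative on the half-axis $q_1<0$, which flows into the critical point.

## V. APPLICATION TO ROBOTIC SYSTEMS

### A. Densities Built from Bump Functions

The densities of [1] have the form
$$\rho=|q|^{-2\alpha}\prod_k\Psi_k,\qquad\Psi_k=\theta+\bar f\Big(\frac{h_k}{h_k-s_k}\Big),$$
where $\alpha,\theta>0$. The step function $\bar f$ is analytic except at $0$ and $1$, where its derivatives vanish.

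Suppose that $h_k>s_k$ are analytic and that the sets $\{s_k\le0\}$ are pairwise disjoint. Analyticity of $\rho$ can fail only where some $h_k$ or $s_k$ vanishes. At such points every $\nabla\Psi_j$ is zero, so $\nabla\rho\ne0$. Hence Assumption 2 holds.

Whenever the parameters satisfy Assumption 1, Theorem 1 therefore justifies (3) for all diagonal gains. We take (1) as a hypothesis here, and safety comes from the energy bound.

### B. Harmonic Densities

Let $n\ge2$, and let $\mathbf X_s$ be connected and regular for the Dirichlet problem. Its Green function with pole at the target satisfies both assumptions with $\rho_u=0$. Theorem 1 thus extends harmonic navigation [13] to any fully actuated robot with analytic inertia, gravity compensation, and analytic symmetric positive definite damping. No genericity assumption on the obstacles is needed.

## VI. CONCLUSIONS

For densities analytic near their critical points, the divergence certificate carries over to a robot with commuting gains, given the non-oscillation theorem. For $n\ge4$, it does not carry over for any other dissipative gains, and smoothness alone is insufficient. We have not determined whether such counterexamples exist for $n=2,3$. As in [3], "almost every" in Theorem 1 refers jointly to position and velocity.

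## VII. APPENDIX

Besides the Łojasiewicz gradient inequality, the center-stable manifold theorem, and the Janet–Cartan local analytic isometric embedding theorem, we quote three results. Auxiliary symbols are local to each proof.

**(Q1) Non-oscillation** [10], [11]. Let $F$ be real analytic on an open subset of $\mathbb R^N$, and let a solution of $\dot z=\nabla F(z)$ converge to a point of that set as $t\to\infty$. For every bounded subanalytic $A\subset\mathbb R^N$, either $z(t)\in A$ for all large $t$, or $z(t)\notin A$ for all large $t$.

**(Q2) Regular cells** [14]. Let $A\subset\mathbb R^n\times\mathbb R$ be bounded and subanalytic, with fibers $A_a=\{x:(x,a)\in A\}$. Apart from a subanalytic set whose fibers have dimension less than $n$, the set $A$ is a finite union of subanalytic pieces of the following kind. In suitable orthonormal coordinates, the nonempty fibers of a piece are
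$$\{(\hat x,x_n):\hat x\in D_a,\ \phi_a(\hat x)<x_n<\psi_a(\hat x)\}.$$
Here $D_a$ is open, and $\phi_a<\psi_a$ are $\mathcal C^1$ with gradients bounded by a constant $c_n$.

**(Q3) Center manifold reduction** [15, Sec. 5.1]. Let $(q^*,0)$ be an equilibrium of (2) with $H(q^*)=0$. Its linearization has center space $\{\dot q=0\}$, and its other eigenvalues are those of the Hurwitz matrix $-M^{-1}B$. There is a locally invariant $\mathcal C^2$ manifold $\dot q=w(q)$ with $w(q^*)=0$ and $\partial w(q^*)=0$. There are also local $\mathcal C^1$ coordinates $(\zeta,\eta)$, equal to $(q,0)$ on this manifold, in which
$$\dot\zeta=w(\zeta),\qquad\dot\eta=\mathcal A(\zeta,\eta)\eta,$$
with $\mathcal A$ continuous and $\mathcal A(q^*,0)$ Hurwitz.

Invariance gives $M(\partial w)w+\mathsf C(q,w)w+Bw=\nabla\rho$. Since $\partial w=O(|q-q^*|)$, this identity and its derivative yield
$$w=B(q^*)^{-1}\nabla\rho+O(|q-q^*|\,|\nabla\rho|),\tag{8}$$
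$$\partial w=B(q^*)^{-1}H+O(|q-q^*|\,\|H\|+|\nabla\rho|).\tag{9}$$

Three lemmas precede the proof of Theorem 1.

**Lemma 1.** Let Assumptions 1 and 2 hold. Along a trajectory from $\mathcal S$, the position stays in a compact subset of $\mathbf X_s$, and it either reaches the target or stays in a compact subset of $\mathbf X_1$. Any trajectory whose position stays in a compact subset of $\mathbf X_1$ has $\int_0^\infty|\dot q|\,dt<\infty$ and converges to an equilibrium.

**Proof:** The first claim follows from $\rho(q(t))\ge-E(0)>\rho_u$.

Suppose that $\liminf|q|=0<\limsup|q|$. Since $E\ge-\rho$ and $E$ decreases, it has a finite limit $E_\infty$. Choose $r>0$ with $2r<\limsup|q|$ and $\rho\ge1-E_\infty$ on $0<|q|\le2r$. The trajectory crosses the shell $r\le|q|\le2r$ infinitely often with kinetic energy at least one. Each crossing dissipates at least a fixed amount of energy, which is impossible. This proves the alternative.

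For the last claim we follow [16]. By LaSalle's principle, $D:=|\dot q|+|\nabla\rho|\to0$, and $\rho$ tends to a limit $\rho_\infty$. Set
$$\mathcal E=E+\rho_\infty-\epsilon\nabla\rho^\top M\dot q.$$
Equation (2) gives $\frac{d}{dt}(\nabla\rho^\top M\dot q)\ge\frac12|\nabla\rho|^2-C|\dot q|^2$. For small $\epsilon>0$, we obtain $\dot{\mathcal E}\le-cD^2$, so $\mathcal E$ decreases to zero.

The Łojasiewicz inequality near the compact limit set gives $|\rho-\rho_\infty|^\nu\le C|\nabla\rho|$ for large $t$ and some $\nu\in[\frac12,1)$. Hence $\mathcal E^\nu\le CD$, and $D\le-C\frac{d}{dt}\mathcal E^{1-\nu}$ while $\mathcal E>0$. If $\mathcal E$ vanishes, the trajectory is stationary. In both cases $D$ is integrable. ∎

**Lemma 2.** Under the hypotheses of Theorem 1, let $z^*=(q^*,0)$ be an equilibrium with $H(q^*)=0$, and put $a(t)=1/(1+t)$. For every trajectory converging to a point sufficiently close to $z^*$, and every bounded subanalytic $A\subset\mathbb R^n\times\mathbb R$, the curve $(q(t),a(t))$ eventually stays inside $A$ or eventually stays outside it.

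**Proof:** Write (2) as $\dot z=X(z)$ with $z=(q,v)$, and put
$$P=\tfrac12v^\top Mv+\rho,\qquad Q=\begin{pmatrix}B+\sum_kv_k\partial_kM&M\\M&0\end{pmatrix}.$$
The Euler–Lagrange form $\frac{d}{dt}(Mv)+Bv=\nabla_qP$ of (2) gives $QX=\nabla P$. The matrix $Q$ is invertible, and it is symmetric because $B$ is. For $\beta>0$, define
$$L=\beta P+\tfrac12\nabla P^\top Q^{-1}\nabla P,\qquad\Gamma_{ij}=\tfrac12\sum_k(\partial_iQ_{jk}+\partial_jQ_{ik}-\partial_kQ_{ij})X_k.$$
The matrix $\Gamma$ is symmetric, and $(\Gamma X)_i=\frac12X^\top(\partial_iQ)X$. Differentiating $L$ therefore gives
$$\nabla L=GX,\qquad G:=\beta Q+\nabla^2P-\Gamma.$$
At $z^*$,
$$G=\begin{pmatrix}\beta B&\beta M\\\beta M&M\end{pmatrix}.$$
Its Schur complement $\beta B-\beta^2M$ is positive definite for small $\beta$. Thus, near $z^*$, the field $X$ is the gradient of $L$ in the analytic Riemannian metric $G$.

We pass to the Euclidean case as in [17]. Embed a neighborhood of $z^*$ analytically and isometrically in some $\mathbb R^N$, and extend $L$ by nearest-point projection. On the embedded manifold, the Euclidean gradient of the extension is $X$. Now adjoin the variable $a$ and add $-a^3/3$ to the potential, so that $\dot a=-a^2$. Apply (Q1) to the preimage of $A$ in a small ball about the limit point. ∎

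**Lemma 3.** Let $A\subset\mathbb R^n\times\mathbb R$ be bounded and subanalytic, and let $\epsilon>0$. Then $A$ is a finite union of subanalytic sets $\Sigma,C^1,\dots,C^m$ with the following properties. Every fiber $\Sigma_a$ has dimension less than $n$. Any two points $x,y$ of a fiber $C^k_a$ are joined by a Lipschitz path $\gamma:[0,1]\to C^k_a$ with
$$|\gamma'(s)-(y-x)|\le\epsilon|y-x|\quad\text{for a.e. }s.\tag{10}$$

**Proof:** We use induction on $n$. For $n=1$, cell decomposition gives fibers that are points or intervals.

For $n>1$, consider one piece from (Q2). Partition its base into finitely many subanalytic sets on which $\nabla\phi_a$ and $\nabla\psi_a$ oscillate by at most $\delta$. Apply the induction hypothesis to each, with tolerance $\delta$, and put the points above the exceptional sets into $\Sigma$.

Let $x,y$ lie in the same fiber above one of the remaining sets, and let $\hat\gamma$ be the path joining $\hat x$ to $\hat y$. Define
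$$\ell(s)=x_n+s(y_n-x_n),\qquad\Phi=\phi_a\circ\hat\gamma+\eta,\qquad\Psi=\psi_a\circ\hat\gamma-\eta.$$
Take $\eta>0$ so small that $\Phi<\Psi$ on $[0,1]$ and $\Phi<\ell<\Psi$ at both endpoints.

The essential oscillations of $\Phi'$ and $\Psi'$ are at most $d:=(1+2c_n)\delta|y-x|$. If $\Phi\ge\ell$ somewhere, then $\Phi'-\ell'$ takes both signs on sets of positive measure, so $|\Phi'-\ell'|\le d$ a.e. The same holds for $\Psi$ if $\Psi\le\ell$ somewhere. Therefore $\gamma_n=\max\{\Phi,\min\{\ell,\Psi\}\}$ satisfies $|\gamma_n'-\ell'|\le d$ a.e. The path $(\hat\gamma,\gamma_n)$ stays in the fiber and satisfies (10) when $(2+2c_n)\delta\le\epsilon$. ∎

**Proof of Theorem 1:** Lemma 1 gives safety and shows that every failing trajectory converges to an equilibrium. We claim that each equilibrium $(q^*,0)$ has a neighborhood in which the states whose trajectories remain there and converge form a set of dimension at most $2n-1$. This suffices, because countably many such neighborhoods cover the equilibria, and the flow maps at integer times are local diffeomorphisms.

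Suppose first that $H(q^*)\ne0$. By (1), its trace is nonnegative, so it has a positive eigenvalue. At $q^*$, the least eigenvalue of the symmetric matrix $s^2M+sB-H$ is negative for $s=0$ and positive for large $s$. The linearization therefore has a positive eigenvalue, and the center-stable manifold theorem proves the claim.

Now suppose that $H(q^*)=0$. Let $U$ be a small ball about $q^*$, and let $Z$ be the set of points whose trajectories under $\dot q=w(q)$ remain in $U$ and converge. By (Q3), it suffices to prove $\dim Z\le n-1$. By (8), $|w|$ and $|\nabla\rho|$ are comparable, so the stationary points lie in a proper analytic subset. We consider the other points of $Z$. Their trajectories lift to trajectories of (2), so Lemmas 1 and 2 apply to them.

*Step 1: Finitely many Hessian patterns.* Change coordinates linearly so that $B(q^*)=I$. Then (1) gives $\operatorname{tr}(WH)\ge-C|\nabla\rho|$ for a fixed $W\succ0$. There is $\mu\in(0,1)$ such that every matrix in
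$$\mathcal H=\{S=S^\top:\|S\|=1,\ \operatorname{tr}(WS)\ge-\mu\}$$
has an eigenvalue at least $\mu$. Otherwise, a limit as $\mu\to0$ would give a nonzero $S\preceq0$ with $\operatorname{tr}(WS)\ge0$.

Put $g=\mu/(4n)$ and $\epsilon=g/20$. Cover $\mathcal H$ by finitely many open $\epsilon$-balls with centers $S_i\in\mathcal H$. By (9), we may shrink $U$ and choose $\epsilon_1>0$ so that $\|\partial w\|\le2\|H\|+C|w|$ on $U$, and
$$|\nabla\rho|<\epsilon_1\|H\|\quad\Longrightarrow\quad H/\|H\|\in\mathcal H\ \text{ and }\ \|\partial w-H\|\le\epsilon\|H\|.$$
Let $A^i$ be the subanalytic set of $(q,a)\in U\times(0,1]$ such that
$$\|H\|>a/2,\qquad|\nabla\rho|<\epsilon_1\|H\|,\qquad\big\|H/\|H\|-S_i\big\|<\epsilon.$$

*Step 2: Each trajectory settles in one piece.* Suppose that $(q(t),a(t))$ eventually avoids every $A^i$. Then $\|H\|\le a/2+|\nabla\rho|/\epsilon_1$, and so
$$\tfrac{d}{dt}\log|w|\ge-\|\partial w\|\ge-a(t)-C|w|.$$
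Since $\int|w|\,dt<\infty$, this gives $|w|\ge c/(1+t)$, which contradicts the same integrability.

Decompose each $A^i$ by Lemma 3. By Lemma 2, the curve stays in a single piece from some integer time $j$ onward. If that piece is exceptional, then $q(j)$ lies in the set $\Sigma_{a(j)}$ of dimension at most $n-1$.

*Step 3: Trajectories in a regular piece.* Fix $j$ and a piece $C^k\subset A^i$, and write $S=S_i$. At most $n-1$ eigenvalues of $S$ lie in $(\mu/2,\mu)$, so this interval contains a number $b$ at distance at least $g$ from the spectrum. Write $\xi=\xi_++\xi_-$ for the splitting along the eigenvalues above and below $b$. The first subspace is nonzero.

Let $\xi(t)$ be the difference of two distinct trajectories that lie in $C^k_{a(t)}$ for all $t\ge j$. At each time, integrate $\partial w$ along the path (10) joining them. On this path, $\big\|\partial w-\|H\|S\big\|\le2\epsilon\|H\|$. Hence
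$$\dot\xi=\lambda(S\xi+e),\qquad|e|\le5\epsilon|\xi|,\qquad\lambda=\int_0^1\|H(\gamma(s))\|\,ds\ge\frac{a(t)}2.$$
In the cone $|\xi_-|\le|\xi_+|$ we have $|e|\le\frac g2|\xi_+|$, and so
$$\tfrac{d}{dt}|\xi_+|\ge\lambda(b+g/2)|\xi_+|.$$
On its boundary, $\frac{d}{dt}|\xi_-|\le\lambda(b-g/2)|\xi_+|$. The cone is therefore forward invariant, and inside it $|\xi_+|\ge c(1+t)^{b/2}$. This is impossible because $U$ is bounded.

Thus $|\xi_+(j)|<|\xi_-(j)|$ for every such pair. The positions at time $j$ lie on a Lipschitz graph of dimension at most $n-1$. Pulling back to time zero and taking the countable union over $j$ and the pieces gives $\dim Z\le n-1$. ∎

The next lemma fixes the parameter $s$ in (6).

**Lemma 4.** There is $s>0$ such that every solution of $y'=J_2\big(A_0+sR(\omega\tau)\big)y$ is $O(e^{-2\tau})$ as $\tau\to\infty$.

**Proof:** Let $\mathcal M_s$ be the transition matrix over the period $T=\pi/\omega$. Since $R$ has mean zero, (5) gives $\det\mathcal M_s=e^{-4T}$ for all $s$.

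By (5) and $J_2+J_2^\top\succ0$, the matrix $A_0$ is indefinite. Hence $\det(J_2A_0)<0$, the eigenvalues of $J_2A_0$ are real, and $\operatorname{tr}\mathcal M_0>0$.

Since $R$ is symmetric and orthogonal, for large $s$ and $y\ne0$ we have
$$(y^\top Ry)'=2s(Ry)^\top J_2(Ry)+O(|y|^2)>0.$$
Now $R=2ee^\top-I$ with $e(\tau)=(\cos\omega\tau,\sin\omega\tau)$. The moving quadrant $\{e(\tau)^\top y\ge|y|/\sqrt2\}$ is therefore forward invariant. Since $e(T)=-e(0)$, the invertible matrix $-\mathcal M_s$ maps a closed quadrant into itself, so it has a positive eigenvalue. Its determinant is positive, and hence $\operatorname{tr}\mathcal M_s<0$.

For some intermediate $s$, the trace vanishes. The Cayley–Hamilton theorem then gives $\mathcal M_s^2=-e^{-4T}I$. ∎

**Proof of Theorem 2:** By Remark 1, (Q3) applies at $p$, and (8) gives $w=J\nabla f+O(|q-p|^4)$. In the coordinates of Section III, put
$$r=|x|,\qquad u=x/r=(u_1,u_2,\hat u),\qquad Y=y/r,\qquad d\tau=r^2dt.$$
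The component $\hat u$ is absent when $n=4$. For small $r$, $Y$, and $\hat u$, equations (4) and (6) turn $\dot q=w(q)$ into
$$r'=r\big(-1+O(|Y|+r)\big),\qquad u'=\Omega u+O(|Y|+r),$$
$$Y'=L(\vartheta)Y+O(|\hat u||Y|+|Y|^2+r),\qquad L:=I+J_2(A_0+sR).$$
In particular, $\vartheta'=\omega+O(|Y|+r)$.

By Lemma 4, the system $Y'=L(\omega\tau)Y$ is exponentially stable. Hence there is a periodic $Q(\vartheta)\succ0$ with $\omega\,dQ/d\vartheta+L^\top Q+QL=-I$. Put $\nu=(Y^\top QY)^{1/2}$. For a small $\delta>0$ and $|\hat u|,\nu,r\le\delta$, the upper right derivatives satisfy
$$-2r\le r'\le-r/2,\qquad\nu'\le-c\nu+Cr,\qquad|\hat u|'\le C(\nu+r).$$
Choose $C_1\ge1$ and then $C_2\ge1$ so large that $\mathcal V=|\hat u|+C_1\nu+C_2r$ is nonincreasing. The open set $\mathcal T=\{r>0,\ \mathcal V<\delta\}$ is forward invariant and has $p$ in its closure. Its trajectories converge to $p$ and remain within distance $Cr(0)$ of it.

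By (Q3), every state sufficiently close to $(p,0)$ with $\zeta\in\mathcal T$ converges to $(p,0)$. These states form a nonempty open set, which lies in $\mathcal S$ because $\rho(p)=\frac12>\rho_u$. The map $q\mapsto\zeta(q,0)$ has derivative $I$ at $p$, so this set contains states at rest. Multiplying $K_v$ by a positive number only rescales time in $\dot q=J\nabla f$, and the argument is unchanged. ∎

**Proof of Theorem 3:** We combine a spiral of the type in [18] with alternating transverse forces.

*Step 1: The density.* Fix $p$ with $|p|=3$, and use orthonormal coordinates $q-p=(x,y)\in\mathbb R^2\times\mathbb R^{n-2}$. For $|x|>1$, write $|x|=1+1/u$ and let $\vartheta$ be the polar angle. Put
$$\phi=u+2\sin(u-\vartheta),\qquad F(\phi)=-e^{-\sqrt\phi}.$$
Let $b\in\mathcal C_c^\infty(\mathbb R^2)$ vanish for $|x|\le1$ and equal $F(\phi)$ for $u\ge10$. This is possible because every derivative of $F(\phi)$ decays faster than any power of $u$. Choose $c_i$ with $0<|c_i|\le1$ and $\sum_{i=1}^{n-2}c_i=0$, and set
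$$f=b+\tfrac12x_1\sum_ic_iy_i^2+\kappa\big((|x|^2-1)^2|y|^2+|y|^4\big).$$
Then
$$\Delta f=\Delta b+\kappa\big[2(n-2)(|x|^2-1)^2+(16|x|^2+4n-8)|y|^2\big].$$
Since $|\Delta b|\le C(|x|^2-1)^2$, a large $\kappa$ makes this positive outside the circle $\{|x|=1,\ y=0\}$.

Let $D=\{|q-p|\le2\}$, and choose $c_0$ with $c_0+f\ge1$ on $D$. Let $D'$ be the image of $D$ under $q\mapsto q/|q|^2$. Take $\chi\in\mathcal C_c^\infty(\mathbb R^n\setminus\{0\})$ equal to one near the ball $D'$. Take also a smooth convex function $h$, radial about the center of $D'$, that vanishes on $D'$ and has $\Delta h>0$ outside it. For large $\kappa'$, the function
$$\rho=\mathcal K\big(\chi\,\mathcal K(c_0+f)+\kappa'h\big)-\tfrac12$$
has positive Laplacian outside the circle and equals $c_0+f-\frac12$ on $D$. As in Remark 1, it satisfies Assumption 1 on $\{\rho>0\}\cup\{0\}$, with $\rho_u=0$.

*Step 2: The trapping region.* For $|\alpha|\le1$ and $\gamma>2$, the matrix $\left(\begin{smallmatrix}0&1\\\alpha&-\gamma\end{smallmatrix}\right)$ has distinct real eigenvalues and a smooth eigenvector matrix $T(\alpha)$. The larger eigenvalue $\mu(\alpha)=(\sqrt{\gamma^2+4\alpha}-\gamma)/2$ is strictly concave, with $\mu(0)=0$.

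Put $\alpha_i(u)=c_i\cos(u-2\pi/3)$. By Jensen's inequality, $\mu(\alpha_i(u))=-2m_i+G_i'(u)$ with $m_i>0$ and $G_i$ periodic. Define
$$N_i=|T(\alpha_i(u))^{-1}(y_i,\dot y_i)^\top|,\qquad\Theta_i(u)=\frac{\gamma G_i(u)}{F'(u)}-\gamma m_i\int_1^u\frac{dv}{F'(v)}.$$
Since $F''/F'\to0$, the integral term dominates, and $\Theta_i\le-u$ for large $u$.

Let $\sigma=F'(\phi)$, $z=\dot x-\nabla b/\gamma$, and $P=u^4(1+2\cos(u-\vartheta))$. Consider the nonempty open set of states
$$u>u_0,\quad\sin(u-\vartheta)>0,\quad|P-1|<u^{-1/2},\quad|z|<\sigma^{3/2},\quad N_i<e^{\Theta_i(u)}\ \ \forall i.\tag{11}$$
For large $u_0$, it lies in $\mathcal S$ and its positions lie in $D$.

*Step 3: Invariance.* The following estimates hold uniformly as $u\to\infty$, also on the boundary of (11). There we have $u-\vartheta=2\pi/3+o(1)$ modulo $2\pi$, $\sigma=(1+o(1))F'(u)$, $|y|\le\sigma$, and
$$\dot u=\frac\sigma\gamma\big(P+O(1/u)\big)>0,\qquad\dot\vartheta=\frac\sigma\gamma\big(1+O(1/u)\big).$$
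It follows that
$$\dot P=-\frac\sigma\gamma(\sqrt3+o(1))u^4\big(P-1+O(1/u)\big).$$
Since $\frac{d}{dt}u^{-1/2}=O(\sigma)$, the flow points strictly inward where $|P-1|=u^{-1/2}$.

Next, $|\dot x|=O(\sigma)$ and $\|\nabla^2b\|=O(u^4\sigma)$. Thus $\dot z=-\gamma z+O(u^4\sigma^2)$ and $\dot\sigma=O(\sigma^2)$, so the flow points strictly inward where $|z|=\sigma^{3/2}$.

Finally, $\ddot y_i+\gamma\dot y_i=(\alpha_i(u)+o(1))y_i$ and $\dot u=o(1)$. Therefore
$$\dot N_i\le\big(\mu(\alpha_i)+o(1)\big)N_i,\qquad\dot\Theta_i=\mu(\alpha_i)+m_i+o(1),$$
and the flow points strictly inward where $N_i=e^{\Theta_i}$.

Since $\dot u$ is positive and bounded, (11) is forward invariant for large $u_0$. Its trajectories stay in $D$, which does not contain the target. ∎

## REFERENCES

[1] A. Zheng, S. S. K. S. Narayanan, and U. Vaidya, "Safe navigation using density functions," arXiv:2306.15830, 2023.

[2] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robot. Autom.*, vol. 8, 1992.

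[3] D. E. Koditschek, "The control of natural motion in mechanical systems," *J. Dyn. Syst. Meas. Control*, vol. 113, 1991.

[4] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, 2001.

[5] S. G. Loizou and A. Jadbabaie, "Density functions for navigation-function-based systems," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[7] V. Apidopoulos, V. Mavrogeorgou, and T. G. Tsironis, "Heavy-ball dynamics with Hessian-driven damping for non-convex optimization under the Łojasiewicz condition," arXiv:2506.11705, 2025.

[8] E. M. Achour, U. L. Hryniewicz, and M. Westdickenberg, "Avoidance of non-strict saddle points by blow-up," arXiv:2511.23268, 2025.

[9] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks I," *Quart. Appl. Math.*, vol. 22, 1964.

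[10] "Non-oscillation of real analytic gradient trajectories," arXiv:2612.21513, 2026.

[11] "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902, 2026.

[12] E. D. Courant, M. S. Livingston, and H. S. Snyder, "The strong-focusing synchrotron: A new high energy accelerator," *Phys. Rev.*, vol. 88, 1952.

[13] C. I. Connolly, J. B. Burns, and R. Weiss, "Path planning using Laplace's equation," *Proc. IEEE ICRA*, 1990.

[14] K. Kurdyka and A. Parusiński, "Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture," *Adv. Stud. Pure Math.*, vol. 43, 2006.

[15] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.

[16] A. Haraux and M. A. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *J. Differential Equations*, vol. 144, 1998.

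[17] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, 2000.

[18] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*. Springer, 1982.
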